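# The Congestion Price Of Following The Best Neighbor In Frozen Swarms With Arbitrary Link Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a gradient-guided swarm, each agent reports one number and heads for the neighbor whose report is largest. Chattopadhyay proposed to relieve congestion in such swarms by letting busy agents under-report. We bound what this can achieve in a frozen swarm with an arbitrary undirected link graph, identical links, static reports, and uniformly random choice among tied neighbors. Consider swarms of at most $N$ agents, all within $D+1$ hops of the target, and define $a>1$ by $a^{aD}=N$. In the worst case, the congestion under the best possible reports exceeds that of the best shortest-route policy by a factor between $(ca)^D$ and $(Ca)^D\ln^4N$, for absolute constants $c,C>0$. There are swarms of logarithmic depth in which disjoint shortest paths give congestion $O(\log N)$, while all reports that lead every agent to the target give $\Omega(\sqrt N/\log^{5/2}N)$. The lower bounds also hold when agents choose uniformly among all neighbors whose reports exceed their own. If each agent may also hold one private threshold, the loss falls to $O(D\log N)$. The upper bounds are existence results, and the lower bounds are not claimed for unit-disk graphs.

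## 1. Introduction & Motivation

A large swarm of simple agents can find a target that few of its members sense, by maintaining a scalar field that rises towards the target. Chattopadhyay [1] builds such a field from the language measure of a probabilistic automaton [2]. Each agent moves towards a randomly chosen neighbor of maximal measure, or alternatively towards a randomly chosen neighbor whose measure exceeds its own. The simulations in [1] show traffic collecting on a few routes. The first direction for future work in that paper is to control congestion by allowing an agent to report less than its computed measure, with the modulation varying slowly.

This paper asks how far that proposal can be taken. We grant it more than any feedback scheme has: a planner sees the whole frozen network and assigns every report. The remaining restriction is that all neighbors of an agent hear the same report.

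The question turns on ties. If reports are distinct, two completely linked layers already send all traffic through one agent. Equal reports balance the same example perfectly. The planner can also tie a whole group of agents with a small sample of another group, and so adjust the proportions in which traffic splits. A lower bound has to defeat every such device.

We show that a loss can be forced at every hop, and that these losses multiply. Let $\Psi(N,D)$ be the worst ratio between the congestion of best-neighbor forwarding under the best reports and that of the best shortest-route policy. The worst case is over all undirected link graphs with at most $N$ agents, each within $D+1$ hops of the target. Then
$$
(ca)^D\le\Psi(N,D)\le(Ca)^D\ln^4N,\qquad\text{where }a^{aD}=N .
$$
This determines the loss per hop up to a constant factor whenever $D\ge\ln\ln N$. For fixed $D$ we obtain $\Psi=(\ln N)^{D-o(1)}$. At logarithmic depth the loss is at least $\sqrt N$ divided by a power of $\log N$. The lower bounds cover both forwarding rules above, with reports compared to reports, and they allow the planner to use detours. The upper bounds use shortest routes only.

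Adjusting node heights to divert traffic is an established heuristic [3, 4]. Congestion under random or traffic-driven gradients has been studied in statistical physics [5, 6]. To our knowledge, the worst-case cost of an optimally chosen field has not been bounded before. The closest rigorous results concern other restrictions on forwarding. If each agent may name its own single next hop, Chen et al. [7] show that the loss is at most $1+\ln N$, and that a logarithmic loss is necessary. Equal splitting over weighted shortest paths can lose a linear factor, in an example of Fortz and Thorup [8] that relies on unequal capacities. If traffic is split *in proportion* to one weight per node, nearly optimal allocations exist in bipartite graphs [9, 10] and in acyclic networks [11].

Our examples have equal capacities and equal demands. They therefore show that a common ranking of the agents, even with ties, can be exponentially worse than the single next hops of [7]. We also show that one private threshold per agent, applied to a common ranking, reduces the loss to $O(D\log N)$.

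Several ingredients have precedents. Recursive amplification of a splitting loss appears in [12]. Lemma 4 is a bounded-range version of the proportional weights of [9, 10, 11], and its potential is adapted from the harmonic potential of fair cost sharing [13]. Section 6 uses independent rounding at each node, as in [14].

Section 2 recalls the update rule and two probabilistic tools, and Section 3 defines the model. Section 4 constructs the hard swarms. Section 5 proves the upper bounds and combines the two sides. Section 6 treats private thresholds, and Section 7 lists what remains open.

## 2. Background: Measure Gradients & Under-Reporting

Suppose that all links have failure probability $\lambda\in(0,1)$. Fix $\theta\in(0,1)$ and put $\beta=(1-\theta)(1-\lambda)$. An agent $v$ with $m_v$ neighbors holds a measure $\nu_v$ and reports $r(v)=\zeta_v\nu_v$, where $\zeta_v\in(0,1]$. With the virtual states eliminated, and with the enabling test used in its convergence proof, the update of [1] reads
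$$
\nu_v\leftarrow\frac{1-\theta}{m_v}\sum_{u\sim v}\max\{\nu_v,\ \beta\zeta_u\nu_u\}+\theta\chi_v . \tag{2.1}
$$
Here $\chi$ is $1$ at the target and $0$ elsewhere. The original algorithm has $\zeta\equiv1$. For fixed $\zeta$, the update maps vectors with entries in $[0,1]$ to such vectors and contracts the supremum norm by $1-\theta$. It therefore converges to a unique fixed point.

We use the Chernoff bounds for a sum $S$ of independent indicators with mean $\mu$:
$$
\Pr(S\le\mu/2)\le e^{-\mu/8},\qquad \Pr(S\ge2\mu')\le e^{-\mu'/3}\quad(\mu'\ge\mu).
$$
We also use the following result, in which $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$.

**Lemma 1 (Moment Inequality; see [15, Theorem 2]).** *Let $Z$ be a bounded function of finitely many independent random variables. Let $Z_i'$ be its value when the $i$th variable is replaced by an independent copy, and let $\mathbb E'$ average over the copies. Put $V^+=\sum_i\mathbb E'(Z-Z_i')_+^2$. Then, for real $q\ge2$,*
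$$
\|(Z-\mathbb EZ)_+\|_q\le\sqrt{3q\,\|V^+\|_{q/2}} .
$$

**Notation.** The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Throughout, $N\ge3$ and $D\ge1$ are integers.

## 3. The Swarm Model

**Definition 1 (Frozen Swarm).** A frozen swarm is a finite connected undirected graph with at least two vertices, called agents, one of which is the target. The *layer* $V_j$ is the set of agents $j$ hops from the target. The swarm has *depth at most $D$* if every agent is within $D+1$ hops of the target.

**Definition 2 (Load & Congestion).** A policy gives each non-target agent a probability distribution on its neighbors, such that the links used form no directed cycle. One random route starts at each agent and follows these distributions to the target. The *load* $\ell(u)$ is the expected number of routes that visit $u$, including the route starting at $u$. The *congestion* is the largest load of a non-target agent.

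A *shortest-route policy* always moves from $V_{j+1}$ to $V_j$. Since the links are identical, these are the policies that maximize every agent's probability of arrival. We write $\mathrm{OPT}$ for their least congestion. Loads count planned routes. If $\lambda\le1/(2N)$, deducting lost agents changes each load by at most a factor of two.

**Definition 3 (Report Fields & Forwarding Rules).** A *report field* is a real function $r$ on the agents such that every non-target agent has a neighbor with a strictly larger report. An agent $v$ chooses uniformly from one of the following sets.

1. *Best-neighbor rule:* its neighbors of maximal report.
2. *Better-neighbor rule:* its neighbors $u$ with $r(u)>r(v)$.
3. *Threshold rule:* its neighbors $u$ with $r(u)\ge\tau_v$, where $\tau_v$ is a private number with $r(v)<\tau_v\le\max_{u\sim v}r(u)$.

Under each rule, reports increase strictly along a route. The first two rules are those of [1], applied to reported values.

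**Definition 4 (Congestion Price).** The price $\Psi(N,D)$ is the maximum, over swarms with at most $N$ agents and depth at most $D$, of
$$
\min_r\ \frac{\text{congestion of the best-neighbor rule under }r}{\mathrm{OPT}} .
$$

Call a field *layered* if every agent in $V_j$ reports more than every agent in $V_{j+1}$, for all $j$. Its best-neighbor policy uses shortest routes, and depends only on the order within each layer. Orders may have ties. The next lemma connects report fields to under-reporting.

**Lemma 2 (Reach Of Under-Reporting).** *For every fixed $\zeta$, the limiting reports of (2.1) form a report field. Conversely, given any order on each layer, some $\zeta$ yields a layered field with those orders.*

*Proof.* The fixed point is positive at the target, and hence everywhere by connectivity. At a non-target agent,
$$
\nu_v\le(1-\theta)\max\Big\{\nu_v,\ \max_{u\sim v}r(u)\Big\}.
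$$
Some neighbor therefore reports more than $\nu_v\ge r(v)$.

For the converse, put $\kappa=(1-\theta)\beta/(2N)$. Let the target report $1$, and choose the reports on $V_j$ from $[\kappa^j/2,\kappa^j]$ in the required order. This field is layered. With these reports held fixed, the scalar equation given by (2.1) at each agent has a unique solution $\nu_v$. It equals $1$ at the target. For $v\in V_j$ with $j\ge1$,
$$
\nu_v\ge\frac{(1-\theta)\beta}{N}\cdot\frac{\kappa^{j-1}}2=\kappa^j\ge r(v).
$$
Set $\zeta_v=r(v)/\nu_v$. Then $\nu$ is the fixed point of (2.1). ∎

**Remark 1 (Geometry).** The formal model of [1] permits any neighbor map. Any graph can also be realized by line-of-sight links among obstacles. Place the agents within mutual communication range, with no three collinear, and block each unwanted segment by a tiny obstacle that meets no other segment. Our examples are not claimed to arise in an obstacle-free plane.

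## 4. Swarms That No Reports Can Decongest

The construction is a tree whose nodes are large classes of agents. Each class is linked to its children at widely different densities. If substantial parts of two children are tied, the more densely linked child takes nearly all the traffic. The planner can avoid this only by favoring a very small set of agents, and a small set cannot carry much traffic without being congested. Most traffic therefore follows one branch of the tree.

**Lemma 3 (Evenly Spread Links).** *Let $X,Y$ be disjoint sets with sizes between $s$ and $n$, where $n\ge2$. Let $0<p\le1$ and $ps\ge32\ln n$. There is a bipartite graph between $X$ and $Y$ such that:*

1. *every degree is at most $2pn$;*
2. *for every $S\subseteq Y$ with $|S|\ge s$, fewer than $s$ members of $X$ have fewer than $ps/2$ neighbors in $S$.*

*Proof.* Include each link independently with probability $p$. Statement 1 fails with probability at most $2ne^{-pn/3}\le2n^{-9}$. If Statement 2 fails, some $s$-subsets of $X$ and $Y$ are joined by fewer than $ps^2/2$ links. This has probability at most $n^{2s}e^{-ps^2/8}\le n^{-2s}$. The two probabilities sum to less than one. ∎

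We call such a graph a *bundle of density $p$*.

**Definition 5 (The Hard Swarm).** Fix integers $L\ge2$ and $D\ge1$, and put
$$
K=L^D,\qquad R=640D^2LK,\qquad z=\lceil64L\ln R\rceil,
$$
$$
s=zR^{L-1},\qquad n=8DLKs,\qquad p_i=R^{i-L}\quad(1\le i\le L).
$$
The swarm has two halves, which share only the target. Each half is built on a complete $L$-ary tree of height $D$. A tree node at depth $t$ is a *class* of $n/L^t$ agents. All agents of leaf classes are linked to the target. Each non-leaf class $X$, with children $Y_1,\dots,Y_L$, is joined to $Y_1\cup\dots\cup Y_L$ by a perfect matching. The remaining links are as follows.

- In the first half, $X$ is joined to each $Y_i$ by a bundle of density $p_i$.
- In the second half, $X$ is joined to each $Y_i$ with $i\ge2$ by a bundle of density $p_{i-1}$, and every class is a clique.

Every class has at least $s$ agents. Moreover,
$$
\frac nR=\frac s{80D},\qquad n=\frac{zR^L}{80D},\qquad 80D\le z\le R^L .
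$$
Hence $p_1s=z\ge32\ln n$, so the bundles exist. Also $p_1n/R\ge1$.

We record two degree bounds. If the bundle from $X$ to $Y_i$ has density $p$, then the number of neighbors that an agent of $X$ has in $Y_1\cup\dots\cup Y_{i-1}$ is at most
$$
1+\sum_{k\ge1}\frac{2pn}{R^k}\le\frac{5pn}R=\frac1{8D}\cdot\frac{ps}2 . \tag{4.1}
$$
In the second half, all densities are at most $1/R$. The number of neighbors that an agent of a non-leaf class has outside its own class is therefore at most
$$
2+\frac{4n}R+\frac{2n}R\le\frac{8n}R=\frac s{10D}. \tag{4.2}
$$

**Proposition 1 (Forced Congestion).** *The swarm of Definition 5 has depth at most $D$, at most $4R^L\ln(R^L)$ agents, and $\mathrm{OPT}=D+1$. Under every report field, both the best-neighbor rule and the better-neighbor rule have congestion greater than $L^D/2$.*

*Proof.* The number of agents is
$$
2(D+1)n+1\le zR^L/20+1\le4R^L\ln(R^L).
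$$
The matchings partition the non-target agents into $2n$ shortest paths to the target, each with $D+1$ such agents. Following these paths gives congestion $D+1$. No policy does better, since the target has only $2n$ neighbors.

Fix a report field and one of the two rules, and suppose that the congestion is at most $K/2$. We use the first half for the best-neighbor rule and the second half for the better-neighbor rule.

For a class $X$, let its *level* $h(X)$ be its $s$th largest report, counted with multiplicity. The set
$$
\mathrm{Top}(X)=\{v\in X:r(v)\ge h(X)\}
$$
has at least $s$ members. Call $v\in X$ *exceptional* if $r(v)>h(X)$. Each class has fewer than $s$ exceptional agents.

For each rule we will select a branch $X_0,\dots,X_D$ from the root to a leaf. Call $v\in X_t$ *deficient* if $X_t$ and $X_{t+1}$ are joined by a bundle of density $p$, and $v$ has fewer than $ps/2$ neighbors in $\mathrm{Top}(X_{t+1})$. By Lemma 3, each $X_t$ has fewer than $s$ deficient agents.

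Let $B$ consist of the deficient agents, together with the exceptional agents of $X_0$ and of all children of $X_0,\dots,X_{D-1}$. Then $|B|\le(D+1+DL)s\le2DLs$. A route from a uniformly random agent of $X_0$ visits a given agent $u$ with probability at most $\ell(u)/n$. Thus
$$
\Pr(\text{the route visits }B)\le\frac K{2n}\cdot2DLs=\frac18 . \tag{4.3}
$$
We claim that, with probability at least $3/4$, the route visits $B$ or $X_D$.

*(Best-Neighbor Rule.)* Let $h^*$ be the largest level among the children of $X_t$. Choose $X_{t+1}=Y_i$, where $i$ is the largest index of a child with level $h^*$.

Say that the route is *on course* at step $t$ if, for every $1\le k\le t$, its $k$th step ends in $X_k$ at an agent of report exactly $h(X_k)$. Suppose that it is on course at step $t<D$, at an agent $v\notin B$.

A step back into $X_{t-1}$ forces a visit to $B$. For $t\ge2$, the route has already passed the report $h(X_{t-1})$, so the new agent is exceptional. For $t=1$, the step after that must enter a child of $X_0$ at a report above $h(X_1)$. Since $h(X_1)$ is the largest level among those children, that agent is exceptional.

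Now consider steps into the children. Since $v$ is not deficient, the largest report among its neighbors is at least $h^*$. If it exceeds $h^*$, every best neighbor in a child is exceptional. If it equals $h^*$, the following hold.

- All neighbors of $v$ in $\mathrm{Top}(Y_i)$ are best neighbors, and there are at least $p_is/2$ of them.
- By (4.1), the step enters an earlier child with probability at most $1/(8D)$.
- Best neighbors in later children are exceptional, because those children have level below $h^*$.
- A step into $Y_i$ keeps the route on course.

So, except with probability $1/(8D)$, the route stays on course or goes on to visit $B$. Summing over the $D$ steps proves the claim for this rule.

*(Better-Neighbor Rule.)* Call a child $Y$ of $X_t$ *open* if $h(Y)>h(X_t)$. Let $X_{t+1}$ be the open child of largest index, or any child if none is open. We follow the route through $X_0,X_1,\dots$ in turn. We stop following it if it visits $B$ or makes one of the two unlikely moves described next.

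Suppose that the route has entered $X_t$, with $t<D$. Since $X_t$ is a clique, every agent in $X_t\setminus\mathrm{Top}(X_t)$ has at least $s$ better neighbors in $\mathrm{Top}(X_t)$. By (4.2), its probability of stepping out of $X_t$ is at most $1/(10D)$ times its probability of stepping into $\mathrm{Top}(X_t)$. Hence the route leaves $X_t$ before reaching $\mathrm{Top}(X_t)$ with probability at most $1/(10D)$.

Otherwise, unless it visits $B$, it reaches an agent $v\in X_t\setminus B$ with $r(v)=h(X_t)$. Better neighbors of $v$ in $X_t$, or in children that are not open, are exceptional. So are those in $X_{t-1}$ when $t\ge1$, since the route has already passed the report $h(X_{t-1})$.

The next step therefore enters $B$ or an open child. If only $Y_1$ is open, that child is $X_{t+1}$. If $X_{t+1}=Y_i$ is open and $i\ge2$, then $v$ has at least $p_{i-1}s/2$ better neighbors in $Y_i$. By (4.1), the step enters an earlier child with probability at most $1/(8D)$. The unlikely moves thus have total probability at most $1/10+1/8<1/4$. This proves the claim for the second rule.

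In both cases, (4.3) shows that the route visits $X_D$ with probability at least $5/8$. The loads in $X_D$ sum to at least $5n/8$, and $|X_D|=n/K$. Some load is therefore at least $5K/8$, a contradiction. ∎

**Corollary 1 (Polynomial Congestion At Logarithmic Depth).** *For all large $N$ there is a swarm with at most $N$ agents, depth at most $\frac12\log_2N$, and $\mathrm{OPT}=O(\log N)$, in which both rules have congestion $\Omega(\sqrt N/\log^{5/2}N)$ under every report field.*

*Proof.* For $L=2$, the swarm has at most $CD^54^D$ agents, where $C\ge1$. Take the largest $D$ for which this is at most $N$. Then $D\le\frac12\log_2N$ and $2^D=\Omega(\sqrt N/\log^{5/2}N)$. ∎

**Remark 2 (Slow Modulation).** Suppose that a scheme alternates among $J$ fields, and that each route is completed under one field. Some field is in force for at least a fraction $1/J$ of the time. The largest time-averaged load is then at least $L^D/(2J)$. In the swarm of Corollary 1, coming within a polylogarithmic factor of $\mathrm{OPT}$ requires at least $N^{1/2-o(1)}$ different fields.

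## 5. Nearly Matching Report Fields

Fix a swarm with at most $N$ agents and depth at most $D$. Let $f_v\in[1,\mathrm{OPT}]$ be the loads of the non-target agents under a shortest-route policy of least congestion. For $1\le j\le D$ and $Y\subseteq V_j$, let $X(Y)$ be the set of agents in $V_{j+1}$ whose neighbors in $V_j$ all lie in $Y$. All their traffic enters $Y$, so
$$
\sum_{v\in X(Y)}f_v\le\sum_{y\in Y}(f_y-1). \tag{5.1}
$$

We first balance one layer using weights from a bounded range. We then imitate those weights by randomly chosen ties.

**Lemma 4 (Blocks & Bounded Weights).** *Let $\rho\ge1$ and $A=1+\ln N/(1+\ln\rho)$. There are an ordered partition of $V_j$ into blocks and weights $w_y\in[1,\rho]$ with the following property. For $v\in V_{j+1}$, let $F_v$ be its set of neighbors in the first block that contains any. Put $P_{vy}=w_y/\sum_{u\in F_v}w_u$ for $y\in F_v$, and $P_{vy}=0$ otherwise. Then*
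$$
\sum_vf_vP_{vy}\le A(f_y-1)\qquad\text{for all }y\in V_j. \tag{5.2}
$$

*Proof.* We construct the blocks in order. Let $Y\ne\emptyset$ be the set of agents of $V_j$ not yet placed. The agents of $V_{j+1}$ with no neighbor in an earlier block are exactly $X(Y)$.

Put $\phi(0)=0$ and $\phi(x)=1+\ln x$ for $x\ge1$. For $w\in(\{0\}\cup[1,\rho])^Y$, write $W_v=\sum_{y\in Y,\,y\sim v}w_y$ and
$$
\Phi(w)=A\sum_{y\in Y}(f_y-1)\phi(w_y)-\sum_{v\in X(Y)}f_v\phi(W_v).
$$
This is a continuous function on a compact set. Since $A\phi(\rho)=\phi(N\rho)$, inequality (5.1) gives $\Phi(\rho,\dots,\rho)\ge0=\Phi(0)$. So $\Phi$ has a nonzero maximizer $w$. Take its support as the next block, with weights $w$.

Let $y$ lie in this block. The sums below run over the neighbors $v$ of $y$ in $X(Y)$, which are exactly the agents with $y\in F_v$. If $w_y>1$, a small decrease in $w_y$ cannot increase $\Phi$. Hence
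$$
\frac{A(f_y-1)}{w_y}\ge\sum_v\frac{f_v}{W_v}.
$$
If $w_y=1$, replacing $w_y$ by $0$ cannot increase $\Phi$. Each $W_v$ in the sum is either $1$ or at least $2$, so
$$
A(f_y-1)\ge\sum_vf_v\big(\phi(W_v)-\phi(W_v-1)\big)\ge\sum_v\frac{f_v}{W_v}.
$$
Both cases give (5.2). Remove the block and repeat. ∎

**Corollary 2 (One Logarithm Per Hop).** *Some layered field has best-neighbor congestion at most $(1+\ln N)^D\,\mathrm{OPT}$.*

*Proof.* Take $\rho=1$. Tie the agents in each block, and give earlier blocks larger reports. Then $P$ is the best-neighbor transition matrix. On $V_{D+1}$ we have $\ell=f=1$. If $\ell\le A^kf$ on $V_{j+1}$, then (5.2) gives $\ell(y)\le1+A^{k+1}(f_y-1)\le A^{k+1}f_y$ on $V_j$. ∎

A larger range $\rho$ lowers $A$, but makes the weights harder to imitate. The next lemma shows that the cost in $\rho$ is additive.

**Lemma 5 (Imitating Weights By Ties).** *Let $\rho,A$ be as in Lemma 4, and let $q=2\ln N$. There is a random order on $V_j$ whose best-neighbor transition matrix $M$, from $V_{j+1}$ to $V_j$, satisfies*
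$$
\Big\|\sum_vf_v(Mg)_v\Big\|_q\le4A\sum_yf_yg_y+Cq^3\rho A\,\mathrm{OPT}
$$
*for every fixed $g\in[0,1]^{V_j}$.*

*Proof.* In each of the rounds $1,2,\dots$, let agent $y$ be *on* with probability $\pi_y=w_y/\rho\ge1/\rho$, independently of everything else. Let $T_y$ be the first round in which $y$ is on. Order $V_j$ by block, and within a block by $T_y$. Earlier means higher, and equal times in a block are tied.

For $v\in V_{j+1}$, put $\mu_v=\sum_{y\in F_v}\pi_y$ and $t_v=\min_{y\in F_v}T_y$. Row $v$ of $M$ is uniform on the $k_v$ members of $F_v$ that attain this minimum. Also $P_{vy}=\pi_y/\mu_v$ on $F_v$. Write $Z=\sum_vf_v(Mg)_v$.

*(Mean.)* For $y\in F_v$, let $e_y$ be the expectation of $1/(1+H_y)$, where $H_y$ counts the members of $F_v\setminus\{y\}$ that are on in a given round. Then $\mathbb EM_{vy}$ is proportional to $\pi_ye_y$ as $y$ ranges over $F_v$. The counts $H_y$ and $H_u$ differ by at most one, so $e_y\le2e_u$ for all $y,u\in F_v$. Therefore $\mathbb EM_{vy}\le2P_{vy}$. By (5.2),
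$$
\mathbb EZ\le2A\sum_yf_yg_y. \tag{5.3}
$$

*(A Control Variable.)* Let $b_v$ be the larger of $1$ and the number of members of $F_v$ that are on in round one. Note that $k_v\ge b_v$. Let $\Gamma$ be the maximum of $1$ and all the quantities $\mu_v(t_v-1)$ and $\mu_v/b_v$.

In each round, all of $F_v$ is off with probability at most $e^{-\mu_v}$. Hence $\Pr(\mu_v(t_v-1)>x)\le e^{-x}$. For $x\ge2$, the event $\mu_v/b_v>x$ requires that $\mu_v>x$ and that fewer than $\mu_v/2$ members be on in round one. Its probability is at most $e^{-x/8}$. Thus $\Pr(\Gamma>x)\le2Ne^{-x/8}$ for $x\ge2$, which gives
$$
\|\Gamma\|_{2q}\le Cq. \tag{5.4}
$$

*(Fluctuations.)* Replace one time $T_y$ by an independent copy $T_y'$, and call the results $M'$ and $Z_y'$. Only rows with $y\in F_v$ change. In such a row, the mass not given to $y$ is spread uniformly over a set that does not depend on $T_y$. Whatever the value of $T_y$, the mass given to $y$ is at most $1/b_v$. Using (5.2),
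$$
|Z-Z_y'|\le\sum_{v:\,y\in F_v}\frac{f_v}{b_v}\le\frac\Gamma{\pi_y}\sum_vf_vP_{vy}\le\Gamma\rho A\,\mathrm{OPT}. \tag{5.5}
$$
The same description of the row shows that $M'_{vu}\ge(1-M'_{vy})M_{vu}$ for $u\ne y$. Consequently,
$$
(Z-Z_y')_+\le\sum_vf_v\big(M_{vy}g_y+M'_{vy}(Mg)_v\big). \tag{5.6}
$$

Fix $v$. For all but at most one $y\in F_v$, some other member of $F_v$ attains the time $t_v$. For such $y$, the entry $M'_{vy}$ is at most $1$ if $T_y'<t_v$, is at most $1/k_v$ if $T_y'=t_v$, and is zero otherwise. The first two events have probabilities at most $\pi_y(t_v-1)$ and $\pi_y$. Summing over the resampled agent,
$$
\sum_y\mathbb E'M'_{vy}\le1+\mu_v(t_v-1)+\mu_v/k_v\le3\Gamma .
$$
By (5.6), it follows that $\sum_y\mathbb E'(Z-Z_y')_+\le4\Gamma Z$. With (5.5), this gives
$$
V^+\le4\Gamma^2\rho A\,\mathrm{OPT}\cdot Z .
$$

By the Cauchy–Schwarz inequality, $\|\Gamma^2Z\|_{q/2}\le\|\Gamma\|_{2q}^2\|Z\|_q$. Lemma 1 and (5.4) now yield
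$$
\|Z\|_q\le\mathbb EZ+\sqrt{Cq^3\rho A\,\mathrm{OPT}\,\|Z\|_q}\le\mathbb EZ+\tfrac12\|Z\|_q+\tfrac12Cq^3\rho A\,\mathrm{OPT}.
$$
Rearrange and apply (5.3). ∎

**Proposition 2 (The Congestion Price).** *Let $a>1$ solve $a^{aD}=N$. Then*
$$
(a/224)^D\le\Psi(N,D)\le\min\big\{(Ca)^D\ln^4N,\ (1+\ln N)^D\big\}.
$$
*The upper bound is achieved by layered fields, and hence by under-reporting in (2.1) with all routes shortest.*

*Proof. (Lower Bound.)* The two-agent swarm shows that $\Psi\ge1$, so assume $a\ge56$. Take $L=\lfloor a/28\rfloor$ in Proposition 1. Then $L\ge2$ and $L\ge a/56$. Since $R=640D^2L^{D+1}\le L^{14D}$, the number of agents is at most
$$
R^{2L}\le L^{28DL}\le a^{aD}=N .
$$
Therefore $\Psi(N,D)\ge L^D/(2(D+1))\ge(L/4)^D\ge(a/224)^D$.

*(Upper Bound.)* The second bound is Corollary 2. For the first, order the layers $V_1,\dots,V_D$ independently by Lemma 5, using $\rho_j=a^j$ on $V_j$. Order $V_{D+1}$ arbitrarily. Since $\ln N=aD\ln a$, the corresponding constants satisfy
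$$
4A_j\le4(1+aD/j)\le B_j,\qquad\text{where }B_j=8aD/j .
$$

Fix an agent $u\in V_t$ with $t\ge1$. Given the orders, let $g_v$ be the probability that the route from $v$ visits $u$. Put $Z_j=\sum_{v\in V_j}f_vg_v$. Then $Z_t=f_u\le\mathrm{OPT}$, and $\ell(u)\le\sum_{j=t}^{D+1}Z_j$.

The values of $g$ on $V_j$ depend only on the orders of $V_t,\dots,V_{j-1}$. Condition on those orders, apply Lemma 5, and then take the $q$-norm over them. This gives
$$
\|Z_{j+1}\|_q\le B_j\big(\|Z_j\|_q+Cq^3a^j\,\mathrm{OPT}\big).
$$
Every $B_j$ is at least $a$, so $a^j\le aB_1\cdots B_{j-1}$. Also
$$
B_1\cdots B_D=(8aD)^D/D!\le(8ea)^D .
$$
Unrolling the recursion,
$$
\|\ell(u)\|_q\le(D+1)(1+CDq^3a)(8ea)^D\,\mathrm{OPT}.
$$

The expected maximum of the loads is at most $N^{1/q}=\sqrt e$ times this bound, so some choice of orders does at least as well. Finally, $a\ln a\le\ln N$ implies $a\le e\ln N$, and the powers of $D$ are absorbed into $C^D$. Lemma 2 realizes the resulting field by under-reporting. ∎

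**Corollary 3 (Growth Of The Price).** *If $D\ge\ln\ln N$, then $\Psi(N,D)^{1/D}=\Theta(a)$. If $N\to\infty$ and $1\le D=o(\ln N)$, then*
$$
\ln\Psi(N,D)=(1+o(1))\,D\ln\frac{\ln N}D .
$$

*Proof.* For $D\ge\ln\ln N$ we have $\ln^4N\le e^{4D}$, which proves the first statement. In the second, $a\to\infty$ and $\ln a\sim\ln(\ln N/D)$. Use the first upper bound of Proposition 2 when $D\ge\ln\ln N$, and the second otherwise. ∎

## 6. Private Thresholds Remove The Compounding

In Section 4, nearly all agents of a class favor the same child. A private threshold lets agents that hear similar reports decide differently, and this is enough to stop the losses from multiplying.

**Proposition 3 (Threshold Forwarding).** *Every swarm with at most $N$ agents and depth at most $D$ has a layered field and thresholds under which all routes are shortest and the congestion is at most $8D(1+\ln N)\,\mathrm{OPT}$.*

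*Proof.* Apply Lemma 4 to each of $V_1,\dots,V_D$ with $\rho=N^D$, so that $A\le1+1/D$. Order each of these layers by block and then by decreasing weight, breaking remaining ties arbitrarily. Agents of $V_1$ take the target's report as their threshold.

For $v\in V_{j+1}$, list its neighbors in $V_j$ as $y_1,\dots,y_m$ by decreasing report. The sequence $P_{vy_k}$ is nonincreasing. Independently for each $v$, set $\tau_v=r(y_k)$ with probability $k(P_{vy_k}-P_{vy_{k+1}})$, where $P_{vy_{m+1}}=0$. These probabilities sum to one. The resulting transition matrix $M$ has independent rows and $\mathbb EM=P$.

Fix $u\in V_t$ with $t\ge1$, and again let $g_v$ be the probability that the route from $v$ visits $u$. Put
$$
S_j=\frac1{\mathrm{OPT}}\Big(\sum_{i=t}^{j-1}\sum_{v\in V_i}g_v+\sum_{v\in V_j}f_vg_v\Big).
$$
Then $S_t\le1$ and $S_{D+1}=\ell(u)/\mathrm{OPT}$. Moreover,
$$
\mathrm{OPT}\,(S_{j+1}-S_j)=\sum_{v\in V_{j+1}}f_v(Mg)_v-\sum_{y\in V_j}(f_y-1)g_y .
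$$

Condition on the thresholds in layers up to $V_j$. The terms of the first sum are independent and lie in $[0,\mathrm{OPT}]$. By (5.2), their total mean is at most $A$ times the second sum. For $x,\eta\in[0,1]$ we have $e^{\eta x}\le1+\eta(1+\eta)x$. Hence
$$
\mathbb Ee^{\eta S_{j+1}}\le\mathbb Ee^{A\eta(1+\eta)S_j}.
$$

Start from $S_{D+1}$ with $\eta=1/(8D)$, and apply this inequality at most $D$ times. While $\eta\le1/D$, each application multiplies $\eta$ by at most $(1+1/D)^2$. So $\eta$ never exceeds $e^2/(8D)<1/D$, and we obtain
$$
\mathbb E\exp\frac{\ell(u)}{8D\,\mathrm{OPT}}\le e .
$$
For some choice of thresholds, the sum of these exponentials over all non-target agents is at most $eN$. Taking logarithms proves the bound. ∎

On the swarm of Corollary 1, thresholds thus lower the loss from at least $N^{1/2-o(1)}$ to $O(\log^2N)$.

## 7. Future Work

1. *The exponent at large depth.* Without a bound on depth, the price lies between $N^{1/2-o(1)}$ and the trivial bound $N$. Proposition 2 does not determine this exponent, because its constants are raised to the power $D$.
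2. *Obstacle-free swarms.* The hard swarms use dense random bundles. The price for unit-disk graphs, and for graphs of bounded degree, remains open.
3. *Distributed choice of thresholds.* Our fields and thresholds are chosen with knowledge of the whole graph. An agent that compares its neighbors' reports with its own unreported measure applies one particular threshold rule, which Proposition 1 does not cover. We do not know whether local modulation under that rule can approach Proposition 3.
4. *Moving swarms.* All bounds here concern routes in a frozen network. Motion changes the links, and its effect on the price requires a separate analysis.

## References

[1] I. Chattopadhyay, "Distributed self-organization of swarms to find globally ε-optimal routes to locally sensed targets," arXiv:1104.4251, 2011.

[2] I. Chattopadhyay and A. Ray, "Language-measure-theoretic optimal control of probabilistic finite-state systems," *Int. J. Control*, vol. 80, no. 8, pp. 1271–1290, 2007.

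[3] C. Schurgers and M. B. Srivastava, "Energy efficient routing in wireless sensor networks," in *Proc. IEEE MILCOM*, 2001.

[4] A. Basu, A. Lin, and S. Ramanathan, "Routing using potentials: a dynamic traffic-aware routing algorithm," in *Proc. ACM SIGCOMM*, 2003.

[5] Z. Toroczkai, B. Kozma, K. E. Bassler, N. W. Hengartner, and G. Korniss, "Gradient networks," arXiv:cond-mat/0408262, 2004.

[6] B. Danila et al., "Congestion-gradient driven transport on complex networks," arXiv:cond-mat/0603861, 2006.

[7] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, no. 4, 2007.

[8] B. Fortz and M. Thorup, "Increasing Internet capacity using local search," *Comput. Optim. Appl.*, vol. 29, pp. 13–48, 2004.

[9] S. Agrawal, M. Zadimoghaddam, and V. Mirrokni, "Proportional allocation: simple, distributed, and diverse matching with high entropy," in *Proc. ICML*, 2018.

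[10] S. Lattanzi, T. Lavastida, B. Moseley, and S. Vassilvitskii, "Online scheduling via learned weights," in *Proc. ACM-SIAM SODA*, 2020.

[11] T. Lavastida, B. Moseley, R. Ravi, and C. Xu, "Learnable and instance-robust predictions for online matching, flows and load balancing," arXiv:2011.11743, 2020.

[12] M. Chiesa, G. Kindler, and M. Schapira, "Traffic engineering with equal-cost-multipath: an algorithmic perspective," *IEEE/ACM Trans. Networking*, vol. 25, no. 2, 2017.

[13] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, and T. Roughgarden, "The price of stability for network design with fair cost allocation," *SIAM J. Comput.*, vol. 38, no. 4, pp. 1602–1623, 2008.

[14] J. Chen, R. Rajaraman, and R. Sundaram, "Meet and merge: approximation algorithms for confluent flows," *J. Comput. Syst. Sci.*, vol. 72, no. 3, pp. 468–489, 2006.

[15] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, "Moment inequalities for functions of independent random variables," *Ann. Probab.*, vol. 33, no. 2, pp. 514–560, 2005.
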